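\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lma}{Lemma}
\theoremstyle{definition}
\newtheorem{rmk}{Remark}

\newcommand{\lh}{\bm{\ell}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vp}{\mathbf{p}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\TR}{TR}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator*{\argmin}{arg\,min}

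\title{The Minimax Second-Order Regret for Tracking\\ the Best Expert, Attained without Tuning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how the regret for tracking the best of $K$ experts over $T$ rounds depends on the sum $L_2$ of the squared losses of the best expert sequence. For losses in $[0,1]$ and sequences with $S\ge2$ segments, the minimax rate is
\[
\min\Big\{T,\ \sqrt{SL_2\log(KT/L_2)}+S\log\big(K(1+\sqrt{TL_2}/S)\big)\Big\},
\]
up to absolute constants and over the whole range of the parameters. One deterministic algorithm attains this rate without knowing $T$, $S$ or $L_2$, in time $\cO(K\log t)$ in round $t$. Its guarantee is a sum of terms that each depend on one segment only, and it holds for all segmentations at once. It improves the second-order bounds of Lu and Zhang (2019) and of Chen, Luo and Wei (2021), and it implies the optimal worst-case bound for experts of Pasteris et al.\ (2024). The algorithm stacks mirror descent learners on a shifted simplex and selects the shift in each round from the losses of an auxiliary learner. The results extend to online matrix prediction with positive semidefinite losses.
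\end{abstract}

\section{Introduction}
Prediction with expert advice is a repeated game involving $K\ge2$ experts \citep{FS97}. In round $t$ the learner commits to a point $\vw_t$ of the probability simplex $\Delta_K$, is shown a vector $\lh_t\in[0,1]^K$, and pays $\ip{\vw_t}{\lh_t}$. When no single expert is good throughout, the usual benchmark is the set $\mathcal C(T,S)$ of expert sequences of length $T$ that switch at most $S-1$ times \citep{HW98}. For $1\le S\le T$, the \emph{tracking regret} is
\[
\TR(T,S)=\sum_{t=1}^T\ip{\vw_t}{\lh_t}-\min_{(\cE_1,\dots,\cE_T)\in\mathcal C(T,S)}\sum_{t=1}^T\lh_t[\cE_t].
\]
We call a minimizer $(\cE^*_t)$ a \emph{best sequence}, and write $L_1=\sum_t\lh_t[\cE_t^*]$ and $L_2=\sum_t\lh_t[\cE_t^*]^2$.

\citet{LZ19} proved the second-order bound
\begin{equation}\label{eq:LZ}
\TR(T,S)=\cO\Big(\sqrt{SL_2\log(KT/S)}+S\log(KT/S)\Big)
\end{equation}
for an algorithm tuned with $T$, $S$ and $L_2$. Two later results improve on it in different respects. Both concern a \emph{segmentation}, that is, a partition of $[T]$ into nonempty intervals $I_1,\dots,I_S$, together with comparators $\vu_1,\dots,\vu_S\in\Delta_K$. Put
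\begin{equation}\label{eq:seg}
n_s=|I_s|,\qquad P_s=\sum_{t\in I_s}\ip{\vu_s}{\lh_t},\qquad Q_s=\sum_{t\in I_s}\ip{\vu_s}{\lh_t^2},
\end{equation}
where scalar functions act on vectors coordinatewise. \citet{CLW21} and \citet{PHMH24} bound the regret, for all segmentations simultaneously, by
\begin{equation}\label{eq:prior}
\cO\Big(\sum_{s=1}^S\sqrt{Q_s\log(KT)}+S\log(KT)\Big)
\quad\text{and}\quad
\cO\Big(\sum_{s=1}^S\min\big\{n_s,\sqrt{n_s\log K}\big\}\Big),
\end{equation}
respectively. The first bound removes the tuning by $S$ and $L_2$ but keeps a logarithm of the horizon. The second shows that this logarithm is unnecessary in the worst case, but it does not depend on the data. This leaves open which logarithm a second-order bound must contain, and whether the answer changes when tuning is not allowed.

We settle both questions. Our main result (Theorem~\ref{thm:main}) is an algorithm whose only input is $K$ and whose regret on every segmentation is
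\[
\cO\Big(\sum_{s=1}^S\min\Big\{n_s,\ \sqrt{Q_s\log(Kn_s/Q_s)}+\log\big(K(1+P_s)\big)\Big\}\Big).
\]
Under the square root, the horizon is replaced by the reciprocal of the comparator's \emph{average} squared loss on its own segment. Up to a constant, this bound is never larger than \eqref{eq:LZ} or either bound in \eqref{eq:prior}, and it can be smaller than all three by an unbounded factor. It implies that the tracking regret is $\cO(\cR(K,T,S,L))$ whenever $L_2\le L\le T$, where
\begin{equation}\label{eq:rate}
\cR(K,T,S,L)=\min\Big\{T,\ \sqrt{SL\log(KT/L)}+S\log\big(K(1+\sqrt{TL}/S)\big)\Big\}.
\end{equation}
Theorem~\ref{thm:lower} gives a matching lower bound for all $K\ge2$, $2\le S\le T$ and $0\le L\le T$, even for learners that know these four numbers. Theorem~\ref{thm:matrix} extends the upper bounds to matrices.

Logarithms are natural unless a base is shown, and $x\log(a/x)$ is read as $0$ at $x=0$. The symbols $\cO$ and $\Omega$ hide absolute constants only.

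\section{Related Work}
We review the closest bounds and the origins of the techniques that we use.

\subsection{Static Regret}
Against a fixed expert, the Prod algorithm of \citet{CMS07} has regret $\cO(\sqrt{L_2\log K}+\log K)$ when its learning rate is tuned with $L_2$. A similar effect is obtained by adding a quadratic correction to the losses in exponential weights \citep{HK10,SL14}, and we use such a correction. \citet{CLW21} removed the tuning at the price of a factor $\log(KT)$ in place of $\log K$. From them we take the idea of letting a negative quadratic term of one learner pay for the learner above it. The second-order bounds of \citet{GSV14} and \citet{FHPQW26} involve instantaneous regrets, which depend on the learner, and are not comparable with bounds in $L_2$. \citet{EKMW08} studied how very small regret to one benchmark raises the regret to others. A similar tension underlies our lower bound.

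\subsection{Tracking Regret}
Fixed share, variable share and projection onto a clipped simplex are due to \citet{HW98,HW01}. First-order bounds appear in \citet{CGLS12} and \citet{LS15}. \citet{LZ19} obtained \eqref{eq:LZ} by running Prod on a clipped simplex. The first bound in \eqref{eq:prior} is Theorem~7 of \citet{CLW21} with all loss predictions set to zero. That theorem also covers signed losses and arbitrary predictions, which our main theorem does not. The second bound in \eqref{eq:prior} is achieved by the RESET algorithm of \citet{PHMH24}.

Several of our components have precedents. Learners of increasing time scale are combined one after another by \citet{KP11}, by \citet{DM19} and in RESET. The shifted entropy is used by \citet{BN05} in optimization and by \citet{BCNS12} for drifting experts. Our fallback learner combines sharing driven by the losses \citep{HW98}, priors on run lengths \citep{W96,KdR13} and a sleeping state \citep{FSSW97}. What is new here, to our knowledge, is the rate \eqref{eq:rate}, the rule that selects the shift online, the resulting bound for all segmentations, and the matching lower bound.

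\section{Algorithms}
We begin with one mirror descent step, which has a learning rate and a shift as parameters. We then remove the learning rate, remove the shift, and show that the result is optimal.

\subsection{Online Mirror Descent on a Shifted Simplex}
Fix a dimension $M$, a learning rate $\eta\in(0,1/8]$ and a shift $\epsilon\in(0,1]$. For $\vp\in\Delta_M$ write $\widetilde\vp=\vp+(\epsilon/M)\mathbf 1$, and define
\[
f_\eta(x)=x+2\eta x^2,\qquad
\cD(\va\Vert\vv)=\sum_i\Big(\va[i]\log\frac{\va[i]}{\vv[i]}-\va[i]+\vv[i]\Big).
\]
After a loss vector $\vx_t\in[-1,1]^M$, the update is
\begin{equation}\label{eq:omd}
\vp_{t+1}=\argmin_{\vp\in\Delta_M}\ \eta\ip{\vp}{f_\eta(\vx_t)}+\cD(\widetilde\vp\Vert\widetilde\vp_t).
\end{equation}

\begin{lma}\label{lm:step}
For all $\vu,\vp\in\Delta_M$ we have $0\le\cD(\widetilde\vu\Vert\widetilde\vp)\le2\log(1+M/\epsilon)$. Moreover, the update \eqref{eq:omd} satisfies
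\[
f_{\eta/2}\big(\ip{\vp_t}{\vx_t}\big)\le\ip{\vu}{f_\eta(\vx_t)}+\eta\epsilon+
\frac{\cD(\widetilde\vu\Vert\widetilde\vp_t)-\cD(\widetilde\vu\Vert\widetilde\vp_{t+1})}{\eta}.
\]
\end{lma}

After rescaling, $\widetilde\vp_t$ lies in a clipped simplex like that of \citet{LZ19}. Here, however, the floor is subtracted before playing. It therefore costs $\eta\epsilon$ per round rather than $\epsilon$, and a much higher floor becomes affordable.

\subsection{Proposed Algorithm}
The left side of Lemma~\ref{lm:step} is the corrected loss used by a learner with half the learning rate. The inequalities therefore telescope when such learners are stacked. In Algorithm~\ref{alg:cascade}, level $j$ divides its weight between $N$ experts and an extra coordinate $0$, which stands for the output of level $j-1$. Below level $0$ is a default distribution supplied from outside.

\begin{algorithm}[t]
\caption{Cascade$(\epsilon)$ for $N$ experts}\label{alg:cascade}
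\begin{algorithmic}[1]
\FOR{$t=1,2,\dots$}
\STATE If $t=2^j$, create level $j$ with rate $\eta_j=2^{-j}/8$ and weights $\vp^j_t=\ve_0\in\Delta_{N+1}$
\STATE Receive a default distribution $\vd_t\in\Delta_N$ and set $\vz_t^{-1}=\vd_t$
\STATE For $j=0,\dots,\lfloor\log_2t\rfloor$, set $\vz_t^j=\vp_t^j[0]\,\vz_t^{j-1}+(\vp_t^j[1],\dots,\vp_t^j[N])$
\STATE Output $\vz_t=\vz_t^{\lfloor\log_2t\rfloor}$ and observe $\vx_t\in[-1,1]^N$
\STATE Update each level $j$ by \eqref{eq:omd}, with rate $\eta_j$, shift $\epsilon$ and loss vector $(\ip{\vz_t^{j-1}}{\vx_t},\vx_t)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{thm}\label{thm:cascade}
Let $\Gamma=2\log(1+(N+1)/\epsilon)$, $y_t=\ip{\vd_t}{\vx_t}$ and $F(y)=y+y^2/4$. For any disjoint nonempty intervals $J_1,\dots,J_m\subseteq[T]$, where $m\ge0$, and any $\vu_1,\dots,\vu_m\in\Delta_N$, Algorithm~\ref{alg:cascade} satisfies
\[
\sum_{t=1}^T\ip{\vz_t}{\vx_t}\le
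\sum_{t\in[T]\setminus\bigcup_rJ_r}\Big(F(y_t)+\frac\epsilon4\Big)
+\sum_{r=1}^m\Big(\sum_{t\in J_r}\ip{\vu_r}{\vx_t}+8\sqrt{\Gamma V_r}+64\Gamma\Big),
\]
where $V_r=\sum_{t\in J_r}\big(\ip{\vu_r}{\vx_t^2}+\epsilon\big)$.
\end{thm}

\begin{rmk}\label{rmk:tuned}
Take $N=K$, $\vx_t=\lh_t$ and $\epsilon=\max\{L_2,S\}/T$, and let the $J_r$ be the segments of a best sequence. By the Cauchy--Schwarz inequality, \eqref{eq:LZ} then holds with $\log(KT/\max\{L_2,S\})$ in place of $\log(KT/S)$. This choice of $\epsilon$ still requires hindsight.
\end{rmk}

\subsection{Parameter Tuning}
The best shift for a segment is about $Q_s/n_s$. It is unknown, and it differs between segments and between comparators. We therefore sort the rounds into classes and run a separate cascade, with its own shift, on each class. Large shifts are used only as often as the squared losses of \emph{every} comparator can pay for them. Small shifts are used only on rounds where an auxiliary learner has little loss in total. Since losses are nonnegative, a comparator that beats this learner on those rounds has little squared loss there. The construction has three parts.

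\paragraph{The pilot.}
The pilot runs exponential weights on the squared losses, in phases. It predicts $\vb_t\in\Delta_K$ with $\vb_t[i]\propto\exp(-\sum_\tau\lh_\tau[i]^2)$, where $\tau$ ranges over the earlier rounds of the current phase. A phase ends with the first round at which the sum of $\ip{\vb_\tau}{\lh_\tau^2}$ over the phase is at least $4\log K$. We treat the pilot as an additional expert and set
\[
N=K+1,\qquad g_t=\ip{\vb_t}{\lh_t},\qquad \vx_t=(\lh_t,g_t)\in[0,1]^N .
\]

\paragraph{The classes.}
Put $g_0=2$ and $\theta_k=K^{-2^k}$ for $k\ge0$. The class $k_t$ of round $t$ is defined by
\begin{equation}\label{eq:class}
a_t=\max_{0\le\tau<t}\frac{g_\tau}{t-\tau},\qquad k_t=\min\{k\ge0:\theta_k\le a_t\}.
\end{equation}
It is finite because $a_t\ge2/t$, and it is known before round $t$ is played.

\paragraph{The fallback.}
The default distributions come from a learner designed for segments with very small $Q_s$. It keeps weights $\pi[i,r]$ for $i\in\{0,\dots,N\}$ and integers $r\ge1$. The index $i=0$ is a sleeping state, and $r$ encodes a guess of the segment length. Initially $\pi$ equals the prior $\nu$, given by $\nu[0,r]=2^{-r}/2$ and $\nu[i,r]=2^{-r}/(2N)$ for $i\in[N]$. The fallback predicts $\vd_t\in\Delta_N$ with $\vd_t[i]\propto\sum_r\pi[i,r]$, incurs $y_t=\ip{\vd_t}{\vx_t}$, and makes the Prod update
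\begin{equation}\label{eq:prod}
\pi[i,r]\leftarrow\pi[i,r]\,\frac{1-\vx_t[i]/2}{1-y_t/2}\qquad(i\in[N],\ r\ge1).
\end{equation}
Its rounds are grouped into epochs. An epoch ends with the first round at which the sum of $y_t$ over the epoch is at least $1$. At the end of epoch $m\ge1$, after \eqref{eq:prod}, the fallback performs the sharing step
\begin{equation}\label{eq:share}
A_m=\sum_{i,r}\alpha_{m,r}\pi[i,r],\qquad
\pi[i,r]\leftarrow(1-\alpha_{m,r})\pi[i,r]+A_m\nu[i,r]\quad(0\le i\le N),
\end{equation}
where $\alpha_{m,r}=\max\{2^{-r},1/(m+1)\}$.

\begin{algorithm}[t]
\caption{Piloted Cascade}\label{alg:main}
\begin{algorithmic}[1]
\REQUIRE number of experts $K$
\FOR{$t=1,2,\dots$}
\STATE Compute the pilot's $\vb_t$, the fallback's $\vd_t$, and the class $k=k_t$ from \eqref{eq:class}
\STATE If class $k$ is new, start a copy $\mathcal A_k$ of Cascade$(\theta_k^2)$, with its own round counter
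\STATE Give the default $\vd_t$ to $\mathcal A_k$ and obtain $\vz_t\in\Delta_N$
\STATE Play $\vw_t=(\vz_t[1],\dots,\vz_t[K])+\vz_t[N]\,\vb_t$ and observe $\lh_t$
\STATE Update the pilot with $\lh_t$, and update the fallback and $\mathcal A_k$ with $\vx_t$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\medskip
Algorithm~\ref{alg:main} assembles the three parts. The following is our main result.

\begin{thm}\label{thm:main}
There is an absolute constant $C$ such that, for every $T$, every loss sequence in $[0,1]^K$, every segmentation $I_1,\dots,I_S$ of $[T]$ and all $\vu_1,\dots,\vu_S\in\Delta_K$, Algorithm~\ref{alg:main} satisfies
\begin{equation}\label{eq:main}
\sum_{s=1}^S\sum_{t\in I_s}\ip{\vw_t-\vu_s}{\lh_t}\le
C\sum_{s=1}^S\min\Big\{n_s,\ \sqrt{Q_s\log(Kn_s/Q_s)}+\log\big(K(1+P_s)\big)\Big\},
\end{equation}
with $n_s,P_s,Q_s$ as in \eqref{eq:seg}. In particular,
\begin{equation}\label{eq:global}
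\TR(T,S)\le C\Big(\sqrt{SL_2\log(KT/L_2)}+S\log\big(K(1+L_1/S)\big)\Big),
\end{equation}
and $\TR(T,S)=\cO(\cR(K,T,S,L))$ whenever $L_2\le L\le T$.
\end{thm}

\begin{rmk}
Since $Q\log(Kn/Q)\le\min\{Q\log(Kn)+1,\ n\log K+n\}$ for $0\le Q\le n$, the bound \eqref{eq:main} implies both bounds in \eqref{eq:prior}. Since $L_2\log(S/L_2)\le S$, the bound \eqref{eq:global} implies \eqref{eq:LZ}. For a strict separation, take $K=2$ and $S\le\sqrt T$ segments of equal length with $Q_s=n_s/\log T$. The three earlier bounds are then of order $\sqrt{ST}$, whereas \eqref{eq:main} is of order $\sqrt{ST\log\log T/\log T}$.
\end{rmk}

\begin{rmk}
Round $t\ge2$ takes $\cO(K\log t)$ operations on real numbers. Only one cascade is updated, and it has $\cO(\log t)$ levels. After rescaling, \eqref{eq:omd} is a multiplicative step followed by an entropic projection onto a clipped simplex, which takes linear time \citep{HW01}. In the fallback, all $r$ with $2^r\ge t+1$ have so far been treated identically, so their weights are $2^{-r}$ times one common vector. Finally, $k_t\le k$ if and only if $t\le\max_{0\le\tau<t}(\tau+g_\tau/\theta_k)$. This running maximum equals $2/\theta_k$ while $t\le1/\theta_k$, so it must be stored only for those $k$ with $1/\theta_k<t$.
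\end{rmk}

\subsection{Optimality}
The next theorem shows that tuning cannot improve Theorem~\ref{thm:main} by more than a constant factor. Its constraint is placed on the \emph{best} sequence, exactly as in \eqref{eq:LZ}.

\begin{thm}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $K\ge2$, $2\le S\le T$ and $0\le L\le T$. For every learner, possibly randomized and depending on $(K,T,S,L)$, there is a loss sequence in $[0,1]^K$ on which every best sequence has $L_2\le L$ and
\[
\mathbb E[\TR(T,S)]\ge c\,\cR(K,T,S,L).
\]
\end{thm}

\begin{rmk}
The logarithm in \eqref{eq:LZ} is thus necessary when $S\le L\le\sqrt{ST}$, unless the trivial bound $T$ is smaller. Its dependence on the horizon disappears as $L$ approaches either $0$ or $T$. The assumption $S\ge2$ cannot be dropped, because tuned Prod has no dependence on $T$ when $S=1$. The optimality asserted here is for the classes $\{L_2\le L\}$. Bounds in terms of other statistics can be smaller on particular loss sequences.
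\end{rmk}

\section{Extension to Online Matrix Prediction}
In the matrix version of the game \citep{TRW05,SL14}, the learner picks $W_t$ from the set $\Omega_K$ of real positive semidefinite $K\times K$ matrices of trace one. It then pays $\tr(W_tZ_t)$ for a symmetric loss matrix $Z_t$. For a segmentation with comparators $U_s\in\Omega_K$, we now let
\[
P_s=\sum_{t\in I_s}\tr(U_sZ_t),\qquad Q_s=\sum_{t\in I_s}\tr(U_sZ_t^2).
\]
For $-I\preceq Z_t\preceq I$, \citet{LZ19} proved the tuned bound \eqref{eq:LZ} with $L_2$ replaced by $M_2$, the value of $\sum_sQ_s$ for a best sequence of matrices.

Our algorithms are translated as follows. Inner products become traces of products, $\mathbf 1$ becomes the identity, and scalar functions act on eigenvalues. The divergence is $\cD(A\Vert B)=\tr(A\log A-A\log B-A+B)$. Appending a coordinate to a loss means taking a direct sum with a $1\times1$ block, so that $X_t=Z_t\oplus g_t$. A subvector of weights becomes the corresponding principal submatrix. The pilot predicts $B_t\propto\exp(-\sum_\tau Z_\tau^2)$.

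The fallback keeps scalars $\pi[0,r]$ and $N\times N$ matrices $\Pi_r$, with prior $2^{-r}I/(2N)$ for $\Pi_r$. It predicts $\sum_r\Pi_r$ normalized to trace one, and it replaces \eqref{eq:prod} by
\begin{equation}\label{eq:mprod}
\Pi_r\leftarrow\frac{\exp\big(\log\Pi_r+\log(I-X_t/2)\big)}{1-y_t/2}.
\end{equation}
The sharing step uses $A_m=\sum_r\alpha_{m,r}(\pi[0,r]+\tr\Pi_r)$.

\begin{thm}\label{thm:matrix}
For every $T$, every segmentation and all $U_1,\dots,U_S\in\Omega_K$, the regret $\sum_s\sum_{t\in I_s}\tr((W_t-U_s)Z_t)$ is bounded as follows.
\begin{enumerate}
\item[(a)] If $0\preceq Z_t\preceq I$ for all $t$, the matrix version of Algorithm~\ref{alg:main} has regret at most the right side of \eqref{eq:main}.
\item[(b)] If $-I\preceq Z_t\preceq I$ for all $t$, the matrix version of Cascade$(\epsilon)$, with $N=K$ and arbitrary defaults, has regret
$\cO\big(\sum_s\sqrt{(Q_s+\epsilon n_s)\log(K/\epsilon)}+S\log(K/\epsilon)\big)$.
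\end{enumerate}
\end{thm}

\begin{rmk}
Part (b) with $\epsilon=\max\{M_2,S\}/T$ sharpens the matrix bound of \citet{LZ19} in the way described in Remark~\ref{rmk:tuned}. Part (a) gives tracking regret $\cO(\cR(K,T,S,L))$ whenever $M_2\le L\le T$, and this is optimal for $S\ge2$. Indeed, for diagonal losses a best sequence of matrices is, on each segment, a mixture of that segment's best experts. Hence $M_2\le L$ on the instances of Theorem~\ref{thm:lower}.
\end{rmk}

\section{Conclusion and Future Work}
For $S\ge2$, the minimax second-order tracking regret is given by \eqref{eq:rate} up to absolute constants. It is attained by one efficient algorithm that needs no horizon, switching budget or loss budget, both for experts and for positive semidefinite matrices.

Two questions remain. First, our selection of the shift relies on nonnegative losses. It does not give the sharp logarithm when squared losses are replaced by squared prediction errors, as in path-length bounds. Second, we have not optimized the constants, and the leading constant of the minimax rate is unknown.

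\appendix

\section{Proof of Theorem \ref{thm:cascade}}\label{app:cascade}
For each $r$ let $\gamma_r=\min\{1/8,2\sqrt{\Gamma/V_r}\}$, and let $j_r$ be the level with $\eta_{j_r}\in(\gamma_r/2,\gamma_r]$. Let $J_r'=\{t\in J_r:t\ge2^{j_r}\}$ be the part of $J_r$ in which this level exists.

We assign comparators to the levels as follows. In a round $t\in J_r'$, level $j_r$ is assigned $(0,\vu_r)$, all existing higher levels are assigned $\ve_0$, and lower levels are assigned nothing. In every other round, all existing levels are assigned $\ve_0$. When level $j$ has a comparator in round $t$, let $E_t^j$ denote the last term of the inequality in Lemma~\ref{lm:step} for that comparator. Otherwise put $E_t^j=0$.

Write $y_t^j=\ip{\vz_t^j}{\vx_t}$. This is also the inner product of $\vp_t^j$ with the loss vector of level $j$. For the comparator $\ve_0$, Lemma~\ref{lm:step} reads
\[
f_{\eta_{j+1}}(y_t^j)\le f_{\eta_j}(y_t^{j-1})+\eta_j\epsilon+E_t^j .
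\]
For the comparator $(0,\vu_r)$, the first term on the right is replaced by $\ip{\vu_r}{f_{\eta_j}(\vx_t)}$. We chain these inequalities over the levels that have a comparator. Using $f_\eta(y)\ge y$ at the top level, $\sum_{j\ge j'}\eta_j\le2\eta_{j'}$ and $f_{\eta_0}=F$, we obtain
\begin{equation}\label{eq:chain}
\ip{\vz_t}{\vx_t}\le\sum_jE_t^j+
\begin{cases}
\ip{\vu_r}{\vx_t}+2\eta_{j_r}\big(\ip{\vu_r}{\vx_t^2}+\epsilon\big), & t\in J_r',\\
F(y_t)+\epsilon/4, & t\notin\bigcup_rJ_r'.
\end{cases}
\end{equation}

Fix a level $j$. Over an interval on which its comparator is constant, the terms $E_t^j$ telescope to at most $\Gamma/\eta_j$. The rounds in which it has a comparator split into the intervals $J_r'$ with $j_r=j$ and the maximal runs of $\ve_0$. A run of $\ve_0$ that starts when the level is created contributes at most $0$, since the initial divergence is zero. Every other run of $\ve_0$ starts immediately after some $J_r'$ with $j_r\ge j$. Therefore
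\[
\sum_t\sum_jE_t^j\le\Gamma\sum_r\Big(\frac1{\eta_{j_r}}+\sum_{j\le j_r}\frac1{\eta_j}\Big)\le\sum_r\frac{3\Gamma}{\eta_{j_r}}.
\]

The set $J_r\setminus J_r'$ has fewer than $2^{j_r}=1/(8\eta_{j_r})$ rounds. In each of them, $F(y_t)+\epsilon/4\le\ip{\vu_r}{\vx_t}+5/2$. As $\Gamma\ge1$, the total excess over these rounds is at most $\Gamma/\eta_{j_r}$. Summing \eqref{eq:chain} over $t$, we find that $J_r$ is charged the loss of $\vu_r$ plus at most
\[
2\eta_{j_r}V_r+\frac{4\Gamma}{\eta_{j_r}}\le2\gamma_rV_r+\frac{8\Gamma}{\gamma_r}\le8\sqrt{\Gamma V_r}+64\Gamma .
\]
This proves the theorem.\qed

\section{Proof of Theorem \ref{thm:main}}\label{app:main}
We need one lemma for each of the pilot, the classes and the fallback. They are proved in Appendix~\ref{app:lemmas}.

\begin{lma}\label{lm:pilot}
For every interval $I$ and every $\vu\in\Delta_K$,
\[
\sum_{t\in I}g_t^2\le4\sum_{t\in I}\ip{\vu}{\lh_t^2}+8\log K+2.
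\]
\end{lma}

\begin{lma}\label{lm:class}
Every interval $I$ of length $n\ge1$ has the following properties.
\begin{enumerate}
\item[(i)] $\sum_{t\in I}\theta_{k_t}^2\le8+2\sum_{t\in I}g_t^2$.
\item[(ii)] For each $k\ge1$, $\sum_{t\in I:\,k_t=k}g_t\le1+n\theta_{k-1}$.
\item[(iii)] There is a nonempty prefix $I'$ of $I$ such that $\sum_{t\in I'}g_t\le2$, and $\log(1/\theta_{k_t})\le4\log(Kn)$ for all $t\in I\setminus I'$.
\end{enumerate}
\end{lma}

\begin{lma}\label{lm:fallback}
There are numbers $\Psi_t\ge0$ with $\Psi_0=0$ such that, for every interval $I=(t_0,t_1]$, the increment $\Psi(I)=\Psi_{t_1}-\Psi_{t_0}$ satisfies the following.
\begin{enumerate}
\item[(i)] $\Psi(I)\le\cO(\log(1+|I|))$.
\item[(ii)] For every $\vu\in\Delta_N$, with $P=\sum_{t\in I}\ip{\vu}{\vx_t}$ and $Q=\sum_{t\in I}\ip{\vu}{\vx_t^2}$,
\[
\sum_{t\in I}F(y_t)+\Psi(I)\le P+Q+\cO\big(\log(N(1+P))\big).
\]
\end{enumerate}
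\end{lma}

By construction, $\ip{\vw_t}{\lh_t}=\ip{\vz_t}{\vx_t}$. We apply Theorem~\ref{thm:cascade} to each copy $\mathcal A_k$ on the rounds of class $k$. The class-$k$ rounds of any time interval form an interval for the round counter of $\mathcal A_k$. Since $K+3\le K^3\le\theta_k^{-3}$, the constant of this copy satisfies
\[
1\le\Gamma_k=2\log\big(1+(K+2)/\theta_k^2\big)\le10\log(1/\theta_k).
\]
Each interval used in Theorem~\ref{thm:cascade} will lie within one segment. We sum the resulting bounds over $k$ and add $\sum_s\Psi(I_s)=\Psi_T\ge0$. This bounds the learner's loss by $\sum_s\mathrm{cost}(I_s)$, where $\mathrm{cost}(I)$ consists of $\Psi(I)$, the terms of the intervals chosen in $I$, and $F(y_t)+\theta_{k_t}^2/4$ for each remaining round of $I$.

Fix a segment $I$, and drop the subscript $s$ from $\vu_s,n_s,P_s,Q_s$. We identify $\vu$ with $(\vu,0)\in\Delta_N$. If $Q>0$, put $H=\log(Kn/Q)$, and note that $H\ge\log K$.

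\paragraph{Case 1: $Q=0$ or $Q\le H$.}
We choose no interval in $I$. Then $\mathrm{cost}(I)\le3n/2+\Psi(I)=\cO(n)$ by Lemma~\ref{lm:fallback}(i). By Lemmas~\ref{lm:pilot} and~\ref{lm:class}(i),
\begin{equation}\label{eq:shiftcost}
\sum_{t\in I}\theta_{k_t}^2\le8Q+16\log K+12 .
\end{equation}
Together with Lemma~\ref{lm:fallback}(ii), this gives $\mathrm{cost}(I)\le P+\cO\big(Q+\log(K(1+P))\big)$. In the present case $Q\le\sqrt{Q\log(Kn/Q)}$. Hence $\mathrm{cost}(I)-P$ is at most a constant times the term for $I$ in \eqref{eq:main}.

\paragraph{Case 2: $Q>H$.}
Here $\sqrt{QH}\le Q\le n$, so it suffices to show that $\mathrm{cost}(I)\le P+\cO(\sqrt{QH})$. Observe first that
\begin{equation}\label{eq:logn}
\log(Kn)=H+\log Q\le\sqrt{QH}+\sqrt Q=\cO(\sqrt{QH}).
\end{equation}
Let $I'$ be the prefix from Lemma~\ref{lm:class}(iii), and let $I''=I\setminus I'$. We choose no interval in $I'$. On $I'$ the pilot has loss and squared loss at most $2$. Lemma~\ref{lm:fallback}(ii) with the comparator $\ve_N$ and Lemma~\ref{lm:class}(i) therefore give
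\[
\sum_{t\in I'}\big(F(y_t)+\theta_{k_t}^2/4\big)+\Psi(I')\le\cO(\log K).
\]
Also, $\Psi(I'')\le\cO(\log(1+n))$ by Lemma~\ref{lm:fallback}(i).

In $I''$ we choose all nonempty sets $J_k=\{t\in I'':k_t=k\}$. Sums over $k$ below range over these sets. Let $k^*$ be the least $k\ge0$ with $\theta_k\le Q/n$. For $k\le k^*$, the comparator on $J_k$ is $\vu$. For $k>k^*$, it is whichever of $\vu$ and $\ve_N$ has the smaller total loss on $J_k$. The losses of these comparators add up to at most $P$. The quantity $\log(1/\theta_k)$ doubles with $k$, so Lemma~\ref{lm:class}(iii) gives $\sum_k\Gamma_k\le80\log(Kn)$. Writing $V_k$ for the quantity that Theorem~\ref{thm:cascade} associates with $J_k$, we get
\begin{equation}\label{eq:heavy}
\mathrm{cost}(I)\le P+8\sum_k\sqrt{\Gamma_kV_k}+\cO(\log(Kn)).
\end{equation}
Either $k^*=0$, or $\theta_{k^*}=\theta_{k^*-1}^2>(Q/n)^2$. In both cases $\log(1/\theta_{k^*})\le2H$, and so $\Gamma_k\le20\cdot2^{k-k^*}H$ for every $k$.

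For $k\le k^*$, inequality \eqref{eq:shiftcost}, which holds for every segment, gives $V_k\le9Q+16\log K+12$. This is $\cO(Q)$ because $Q>\log K$. Summing a geometric series,
\[
\sum_{k\le k^*}\sqrt{\Gamma_kV_k}=\cO(\sqrt{QH}).
\]
For $k>k^*$, the squared loss of the comparator on $J_k$ is at most its loss, which is at most the pilot's loss. By Lemma~\ref{lm:class}(ii),
\[
V_k\le1+n\theta_{k-1}+n\theta_k^2\le1+2n\theta_{k-1}.
\]
Put $l=k-k^*-1\ge0$. Since $\theta_{k^*}\le\min\{Q/n,1/2\}$, we have $\theta_{k-1}=\theta_{k^*}^{2^l}\le2^{1-2^l}Q/n$. Consequently,
\[
\sum_{k>k^*}\sqrt{\Gamma_kV_k}\le\sum_k\Gamma_k+\sqrt{160\,QH}\sum_{l\ge0}2^{(l-2^l)/2}
=\cO\big(\log(Kn)+\sqrt{QH}\big).
\]
Substituting the two sums into \eqref{eq:heavy} and using \eqref{eq:logn} finishes Case 2. Summing over the segments proves \eqref{eq:main}.

\paragraph{The tracking regret.}
Split a best sequence into exactly $S$ intervals on which it is constant. The Cauchy--Schwarz and log-sum inequalities give
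\[
\sum_s\sqrt{Q_s\log(Kn_s/Q_s)}\le\Big(S\sum_sQ_s\log(Kn_s/Q_s)\Big)^{1/2}\le\sqrt{SL_2\log(KT/L_2)}.
\]
Concavity gives $\sum_s\log(1+P_s)\le S\log(1+L_1/S)$, and \eqref{eq:global} follows. Now let $L_2\le L\le T$. Then $L_1\le\sqrt{TL}$. Since $x\log(eKT/x)$ is increasing on $[0,T]$,
\[
L_2\log(KT/L_2)\le L\log(eKT/L)\le3L\log(KT/L).
\]
Together with $\TR(T,S)\le T$, this proves the last claim.\qed

\section{Proof of Theorem \ref{thm:lower}}
Put
\[
q=\frac LS,\qquad \bar n=\frac TS,\qquad G=\frac{q\bar n}{(1+q)^2},\qquad \Lambda=\log K+\log(1+G).
\]
If $q>0$, then $T/L=G(1+1/q)^2$, and hence $q\log(KT/L)\le q\Lambda+2$. Moreover,
\[
1+\sqrt{TL}/S=1+(1+q)\sqrt G\le2(1+q)(1+G),
\]
and $\log(1+q)\le\sqrt q$. It follows that
\begin{equation}\label{eq:target}
\cR(K,T,S,L)=\cO\big(\min\{T,\ S(\sqrt{q\Lambda}+\Lambda)\}\big).
\end{equation}
We give two random loss sequences, both independent of the learner. In every realization of either one, all best sequences have $L_2\le L$. The first forces expected regret $\Omega(\min\{T,S(\sqrt{q\log K}+\log K)\})$. The second requires $G\ge2^{24}$ and forces $\Omega(S(\sqrt{q\log(1+G)}+\log(1+G)))$.

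If $G<2^{24}$ or $1+G\le K$, then $\Lambda=\cO(\log K)$ and we use the first. Otherwise $\Lambda\le2\log(1+G)$ and we use the second. By \eqref{eq:target}, some realization then proves the theorem. In both constructions, unused rounds at the end have zero losses.

We will use the following consequence of H\"older's inequality:
\begin{equation}\label{eq:holder}
\mathbb E|W|\ge(\mathbb EW^2)^{3/2}/(\mathbb EW^4)^{1/2}.
\end{equation}

\subsection{Dependence on the Number of Experts}
This construction is standard. Let
\[
n=\lfloor\bar n\rfloor,\qquad r=\min\{\lfloor\log_2K\rfloor,n\},\qquad h=\max\{1,\lfloor q/(2r)\rfloor\}.
\]
Since $q\le\bar n\le2n$, we have $rh\le n$. Also $h\ge\max\{1,q/(4r)\}$. Label the experts with strings in $\{0,1\}^r$, using each string at least once. There are $S$ stages, each consisting of $r$ blocks of $h$ rounds. In each round of the $j$-th block of a stage we draw a fair bit. The experts whose $j$-th bit equals it have loss $1$, and the others have loss $0$.

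In each stage some expert is on the better side of every block. Its loss in the stage is at most $r\lfloor h/2\rfloor\le q$. The losses are binary, so every best sequence has $L_2=L_1\le L$. The learner's expected loss is $h/2$ per block. By \eqref{eq:holder} applied to a sum of $h$ random signs, the better side has expected loss at most $h/2-\sqrt{h/12}$. The expected regret is therefore at least $Sr\sqrt{h/12}=\Omega(S(\sqrt{qr}+r))$. If $r=n$, this is $\Omega(T)$. Otherwise $r=\Omega(\log K)$, as required.

\subsection{Dependence on the Horizon}
Assume $G\ge2^{24}$, and let
\[
n=\lfloor\bar n/2\rfloor,\qquad p=\sqrt{q/\bar n},\qquad r=\big\lfloor\tfrac14\log_{64}G\big\rfloor\ge1 .
\]
From $G\le\bar n/4$ we get $n\ge\bar n/4$, and from $G\le1/p^2$ we get $p\le2^{-12}$. Thus
\begin{equation}\label{eq:params}
np^2\le q/2,\qquad np\ge(1+q)\sqrt G/4,\qquad r=\Omega(\log(1+G)).
\end{equation}

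\paragraph{Trials.}
A trial consists of $r$ blocks of $h$ rounds, with $h$ specified below. In each of its rounds, a \emph{safe} expert has loss $p$, a \emph{risky} expert has an independent Bernoulli$(p)$ loss, and all other experts have loss $1$. Let $X$ be the total loss of the risky expert in one block.

If $q\ge4r$, take $h=\lfloor q/(2rp)\rfloor$. Then $\sigma^2=hp(1-p)\ge q/(4r)\ge1$. Call the block \emph{good} if $X\le hp-\sigma/8$. The centered variable $W=hp-X$ has $\mathbb EW^4\le3\sigma^4+\sigma^2\le4\sigma^4$. By \eqref{eq:holder} and the Cauchy--Schwarz inequality,
\[
\frac\sigma4\le\frac12\mathbb E|W|=\mathbb E\max\{W,0\}\le\frac\sigma8+\sigma\sqrt{\Pr(W\ge\sigma/8)} .
\]
So a block is good with probability at least $1/64$.

If $q<4r$, take $h=\lfloor1/p\rfloor$, and call the block good if $X=0$. This has probability at least $(1-p)^{1/p}\ge1/4$, and $hp\ge7/8$.

A trial \emph{succeeds} if all its blocks are good, which has probability at least $64^{-r}$. In a successful trial the risky expert has total loss at most $q/2$. It beats the safe expert by at least $\sqrt{qr}/16$ in the first case and by at least $7r/8$ in the second. In both cases the margin is at least
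\[
\gamma=(\sqrt{qr}+r)/24 .
\]

\paragraph{Stages.}
A stage runs independent trials until one succeeds or $64^r$ have failed. Each failed trial is followed by a \emph{penalty} of $rh$ rounds, in which the safe expert has loss $0$ and all others have loss $1$. A stage contains a success with probability at least $1-1/e$. We have $h\le(1+q)/p$ and $8r\cdot64^r\le64^{2r}\le\sqrt G$. By \eqref{eq:params}, the length of a stage is therefore at most $2rh\cdot64^r\le n$.

Let $i_0,\dots,i_{S-1}$ alternate between experts $1$ and $2$. \emph{Anchor} $s$ consists of $n$ rounds in which $i_s$ has loss $0$ and all others have loss $1$. The loss sequence is
\[
\text{anchor }0,\ \text{stage }1,\ \text{anchor }1,\ \dots,\ \text{stage }S-1,\ \text{anchor }S-1,
\]
where in stage $s$ the safe expert is $i_{s-1}$ and the risky expert is $i_s$. This takes at most $(2S-1)n\le T$ rounds.

\paragraph{The regret.}
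Call a path through a stage \emph{simple} if it follows the safe expert on an initial part, possibly empty or everything, and the risky expert afterwards. Let $c_s\le np$ be the least loss of a simple path through stage $s$. Joining optimal simple paths gives a member of $\mathcal C(T,S)$ with loss $\sum_sc_s$.

Let $T_s$ be the number of trial rounds in stage $s$. Then $c_s\le pT_s$, and $c_s\le pT_s-\gamma$ if the stage contains a success. Whether a round belongs to a trial is determined by the past. In such a round every expert has conditional expected loss at least $p$. The learner's expected loss is thus at least $p\sum_s\mathbb ET_s$, and
\[
\mathbb E[\TR(T,S)]\ge(S-1)(1-1/e)\gamma=\Omega\big(S(\sqrt{qr}+r)\big).
\]

\paragraph{The squared loss of a best sequence.}
Fix a realization and a best sequence. We say that the sequence \emph{misses} anchor $s$ if it never uses $i_s$ there. Let $m$ be the number of missed anchors. In every other anchor, mark a round in which the sequence uses $i_s$. Call stage $s$ \emph{regular} if anchors $s-1$ and $s$ are both marked and the sequence switches exactly once between the two marks. The sequence is simple on a regular stage.

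At most $2m$ stages are adjacent to a missed anchor. Each of the other stages uses at least one of the $S-1$ available switches between its marks, so at most $2m$ of them use more than one. Hence at most $4m$ stages are not regular, and the loss of the sequence is at least
\[
mn+\sum_sc_s-4m\,np .
\]
Optimality and $4p<1$ force $m=0$. So all stages are regular, the loss in stage $s$ is exactly $c_s$, and the loss on the anchors is zero.

An optimal simple path never uses the risky expert in a failed trial. If it did, we could postpone its switch to the end of the last penalty of the stage. This would cost at most $rhp$ in each affected trial and save $rh$ in the penalty that follows that trial. Nor does the path use the risky expert in a penalty, since postponing the switch would again reduce its loss. Its squared loss is therefore at most $np^2$ from the safe expert, plus at most $q/2$ from a successful trial. By \eqref{eq:params}, $L_2\le(S-1)q\le L$.\qed

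\section{Proof of Theorem \ref{thm:matrix}}
We use the Golden--Thompson inequality \citep{G65,T65}, which states that $\tr e^{A+B}\le\tr(e^Ae^B)$ for symmetric $A$ and $B$. We also use the following fact. If $W\succeq0$ and $X$ has eigenvalues $x_i$ with orthonormal eigenvectors $\vv_i$, then
\[
\tr(W\varphi(X))=\sum_i(\vv_i^\top W\vv_i)\,\varphi(x_i)
\]
for every scalar function $\varphi$, and the coefficients are nonnegative with sum $\tr W$. Hence scalar inequalities may be applied under such a trace. In particular, $\tr(WX)^2\le\tr(WX^2)$ if $\tr W=1$, and $\tr(WX^2)\le\tr(WX)$ if $0\preceq X\preceq I$.

Principal submatrices of positive semidefinite matrices are positive semidefinite, so all outputs are valid predictions. The augmented losses are block diagonal, so the loss of each output equals the loss of the weight matrix that produced it. It remains to check the four lemmas, whose proofs are in Appendix~\ref{app:lemmas}.

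\emph{Lemma~\ref{lm:step}.} Write $\widetilde P_t$ for the shifted iterate and put $V=\exp(\log\widetilde P_t-\eta f_\eta(X_t))$. For $A\succ0$,
\[
\cD(A\Vert V)=\cD(A\Vert\widetilde P_t)+\eta\tr(Af_\eta(X_t))+\tr V-\tr\widetilde P_t .
\]
By Golden--Thompson, $\tr V\le\tr(\widetilde P_te^{-\eta f_\eta(X_t)})$. Since $\cD$ is the Bregman divergence of the convex function $\tr(A\log A-A)$, the Pythagorean inequality applies, and the rest of the one-step argument is unchanged. For the range of $\cD$, the matrix $U-P$ has nuclear norm at most $2$. The eigenvalues of $\log\widetilde U$ and $\log\widetilde P$ lie in a common interval of length $\log(1+M/\epsilon)$, which bounds the spectral norm of their difference.

\emph{Lemma~\ref{lm:pilot}.} Use the potential $\tr e^{-\Sigma}$, where $\Sigma$ is the sum of the matrices $Z_\tau^2$ so far in the phase. By Golden--Thompson, round $t$ multiplies it by at most $1-\tr(B_tZ_t^2)/2$. It is at least $e^{-\tr(U\Sigma)}$ for every $U\in\Omega_K$. These are the two properties that the proof needs.

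\emph{Lemma~\ref{lm:class}.} This lemma involves only the scalars $g_t$, which still lie in $[0,1]$ for $t\ge1$.

\emph{Lemma~\ref{lm:fallback}.} By Golden--Thompson, \eqref{eq:mprod} does not increase $\sum_r\tr\Pi_r$. So the total mass is at most one, and $0<A_m\le1$. For $U\in\Omega_N$, we follow $\chi=\tr(U\log\Pi_r)$ in place of $\log\pi[i,r]$. Right after sharing step $m$, we have $\chi\ge\log(A_m2^{-r}/(2N))$. The update \eqref{eq:mprod} adds exactly $\tr(U\log(I-X_t/2))-\log(1-y_t/2)$ to $\chi$. Sharing step $l$ rescales $\Pi_r$ and adds a nonnegative multiple of the identity, so it adds at least $\log(1-\alpha_{l,r})$ to $\chi$. Finally, $\chi\le\log\tr\Pi_r$. These facts give \eqref{eq:awake}, and the remainder of the proof is unchanged.

Appendices~\ref{app:cascade} and~\ref{app:main} now apply with traces in place of inner products. Appendix~\ref{app:main} gives part (a). Part (b) follows from Appendix~\ref{app:cascade} with $J_s=I_s$, because $\Gamma\le4\log(K/\epsilon)$ when $N=K$.\qed

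\section{Proofs of Lemmas}\label{app:lemmas}

\subsection{Proof of Lemma \ref{lm:step}}
The function $\cD$ is a Bregman divergence and is therefore nonnegative. All coordinates of $\widetilde\vu$ and $\widetilde\vp$ lie in $[\epsilon/M,1+\epsilon/M]$, so
\[
\cD(\widetilde\vu\Vert\widetilde\vp)\le\cD(\widetilde\vu\Vert\widetilde\vp)+\cD(\widetilde\vp\Vert\widetilde\vu)
=\ip{\vu-\vp}{\log\widetilde\vu-\log\widetilde\vp}\le2\log(1+M/\epsilon).
\]
Let $\vv[i]=\widetilde\vp_t[i]\exp(-\eta f_\eta(\vx_t[i]))$. For every positive vector $\va$,
\[
\cD(\va\Vert\vv)=\cD(\va\Vert\widetilde\vp_t)+\eta\ip{\va}{f_\eta(\vx_t)}+\ip{\widetilde\vp_t}{e^{-\eta f_\eta(\vx_t)}-\mathbf 1}.
\]
Thus $\widetilde\vp_{t+1}$ minimizes $\cD(\cdot\Vert\vv)$ over the convex set $\{\widetilde\vp:\vp\in\Delta_M\}$. The Pythagorean inequality for Bregman projections gives $\cD(\widetilde\vu\Vert\widetilde\vp_{t+1})\le\cD(\widetilde\vu\Vert\vv)$.

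For $|x|\le1$ we have $|f_\eta(x)|\le\frac54|x|$ and $|\eta f_\eta(x)|\le\frac5{32}$. Since $\frac12e^{5/32}(\frac54)^2<1$, Taylor's theorem gives $e^{-\eta f_\eta(x)}\le1-\eta f_\eta(x)+\eta^2x^2$. Taking $\va=\widetilde\vu$ above, we obtain
\[
\cD(\widetilde\vu\Vert\widetilde\vp_{t+1})-\cD(\widetilde\vu\Vert\widetilde\vp_t)
\le\eta\ip{\vu-\vp_t}{f_\eta(\vx_t)}+\eta^2\ip{\vp_t}{\vx_t^2}+\eta^2\epsilon .
\]
The claim follows on dividing by $\eta$, because Jensen's inequality gives
\[
\ip{\vp_t}{f_\eta(\vx_t)}-\eta\ip{\vp_t}{\vx_t^2}=\ip{\vp_t}{f_{\eta/2}(\vx_t)}\ge f_{\eta/2}(\ip{\vp_t}{\vx_t}).
\]

\subsection{Proof of Lemma \ref{lm:pilot}}
Let $\beta_t=\ip{\vb_t}{\lh_t^2}$, so that $g_t^2\le\beta_t\le1$. Within a phase, consider the potential $\sum_i\exp(-\sum_\tau\lh_\tau[i]^2)$. It starts at $K$, and it is always at least $\exp(-\sum_\tau\ip{\vu}{\lh_\tau^2})$. Since $e^{-x}\le1-x/2$ on $[0,1]$, round $t$ multiplies it by at most $1-\beta_t/2\le e^{-\beta_t/2}$. Hence, with sums taken over the phase,
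\[
\sum_t\beta_t\le2\sum_t\ip{\vu}{\lh_t^2}+2\log K.
\]
In a completed phase $2\log K\le\frac12\sum_t\beta_t$, and so $\sum_t\beta_t\le4\sum_t\ip{\vu}{\lh_t^2}$. The interval $I$ consists of completed phases and parts of at most two other phases. Each of these parts contributes at most $4\log K+1$.

\subsection{Proof of Lemma \ref{lm:class}}
Write $I=(t_0,t_1]$.

(i) For $t\in I$, the definition \eqref{eq:class} gives
\[
\theta_{k_t}^2\le a_t^2\le\frac4{(t-t_0)^2}+\sum_{t_0<\tau<t}\frac{g_\tau^2}{(t-\tau)^2}.
\]
Sum over $t\in I$ and use $\sum_{j\ge1}j^{-2}<2$.

(ii) Let $\tau<t$ be consecutive class-$k$ rounds of $I$. Then $g_\tau\le a_t(t-\tau)\le\theta_{k-1}(t-\tau)$. The gaps $t-\tau$ add up to at most $n$, and the last class-$k$ round contributes at most $1$.

(iii) Let $I'$ end at the first round $\tau\in I$ with $g_\tau\ge1/n$, and let $I'=I$ if there is no such round. Then $\sum_{t\in I'}g_t\le2$. Every $t\in I\setminus I'$ has $a_t\ge n^{-2}$. So either $k_t=0$ and $\theta_{k_t}=1/K$, or $\theta_{k_t}=\theta_{k_t-1}^2>n^{-4}$.

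\subsection{Proof of Lemma \ref{lm:fallback}}
Both \eqref{eq:prod} and \eqref{eq:share} preserve the total mass of $\pi$, which is one. Hence $0<A_m\le1$. We regard the initialization as sharing step $0$, with $A_0=1$. Let $m(t)$ be the number of epochs completed by the end of round $t$, and define
\[
\Psi_t=-4\log A_{m(t)}.
\]
Then $\Psi_t\ge0$ and $\Psi_0=0$. Put $\lambda(x)=-2\log(1-x/2)$. Its power series shows that $F(x)\le\lambda(x)\le x+x^2/2$ on $[0,1]$.

Fix $0\le m<m'$, let $h=m'-m$, and choose $r\ge1$ with $h<2^r\le2h$. Right after sharing step $m$, we have $\pi[i,r]\ge A_m\nu[i,r]$. The next $h-1$ sharing steps retain at least the fraction
\[
\prod_{l=m+1}^{m'-1}(1-\alpha_{l,r})\ge(1-2^{-r})^{h-1}\prod_{l=m+1}^{m'-1}\frac l{l+1}\ge\frac1e\cdot\frac{m+1}{m'}\ge\frac1{eh}
\]
of this weight. Moreover, $A_{m'}\ge2^{-r}\pi[i,r]$, where the weight is taken just before sharing step $m'$. For $i=0$, whose weight is not affected by \eqref{eq:prod}, we get
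\begin{equation}\label{eq:asleep}
2\log(A_m/A_{m'})\le2\log(8eh^3).
\end{equation}
For $i\in[N]$ we include the factors from \eqref{eq:prod}, take logarithms, and average over $i$ according to $\vu$. This yields
\begin{equation}\label{eq:awake}
2\log(A_m/A_{m'})+\sum_t\lambda(y_t)\le\sum_t\ip{\vu}{\lambda(\vx_t)}+2\log(8eNh^3),
\end{equation}
where $t$ ranges over epochs $m+1,\dots,m'$.

Now let $m=m(t_0)$, $m'=m(t_1)$ and $h=m'-m\le|I|$. If $h=0$, then $\Psi(I)=0$. Otherwise \eqref{eq:asleep} gives $\Psi(I)\le4\log(8e|I|^3)$. This proves (i).

For (ii), let $Y=\sum_{t\in I}y_t$. Epochs $m+2,\dots,m'$ lie inside $I$, so $h\le1+Y$. With $B=18+2\log N+6\log(1+Y)$, we claim that
\begin{equation}\label{eq:two}
\tfrac12\Psi(I)\le B
\qquad\text{and}\qquad
\sum_{t\in I}F(y_t)+\tfrac12\Psi(I)\le P+\tfrac12Q+B .
\end{equation}
The first inequality follows from \eqref{eq:asleep}. For the second, note that the sum of $y_t$ over any epoch is less than $2$. The rounds of $I$ in epochs $m+1$ and $m'+1$ therefore contribute at most $5$ to $\sum_{t\in I}F(y_t)$. If $h\le1$, there are no other rounds and $\frac12\Psi(I)\le2\log(8e)$, so the claim holds. If $h\ge2$, add \eqref{eq:asleep} for the pair $(m,m+1)$ to \eqref{eq:awake} for the pair $(m+1,m')$. The claim then follows from the bounds on $\lambda$, the nonnegativity of the losses, and $5+4\log(8e)\le18$.

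If $Y\le2P$, then $B=\cO(\log(N(1+P)))$, and adding the two inequalities in \eqref{eq:two} proves (ii). If $Y>2P$, then $\sum_{t\in I}F(y_t)-P\ge Y/2$. Doubling the second inequality in \eqref{eq:two} gives
\[
\sum_{t\in I}F(y_t)+\Psi(I)\le P+Q+2B-Y/2\le P+Q+\cO(\log N),
\]
since $12\log(1+Y)-Y/2$ is bounded above by an absolute constant. This proves (ii) in both cases.

\end{document}
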